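# A Short Proof of the OPT+2 Bound for Rectilinear Minimum Bends Tours of Points with Distinct Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ points in the plane, no two of which share an $x$- or a $y$-coordinate. Stein and Wagner showed how to find, in $O(n\log n)$ time, a possibly self-crossing rectilinear tour of these points with at most $n+2$ bends if $n$ is even and at most $n+3$ bends if $n$ is odd. Such a tour is within two bends of optimal. We give a short, self-contained proof of this theorem, with the same bounds and running time. One lemma about extending a path at its ends replaces the planar decompositions of the original proof.

## 1 Introduction

The minimum bends traveling salesman problem asks for a closed polygonal tour that visits a given set of points and turns as few times as possible. Stein and Wagner [5, 6] introduced it as a model for machines that turn slowly, and it is also treated in Wagner's thesis [7]. Later work on the rectilinear version includes bounds on the number of turns [1], parameterized algorithms [3], and hardness results in higher dimensions [2, 4].

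Stein and Wagner obtain a logarithmic approximation for arbitrary directions and a 2-approximation for rectilinear tours, both by short reductions to covering problems. Most of their paper is devoted to a third result [5, Theorem 5.13]: for planar points with distinct $x$-coordinates and distinct $y$-coordinates, a rectilinear tour with at most OPT+2 bends can be found in $O(n\log n)$ time. This is the theorem we reprove. We know of no earlier proof other than theirs. Our comparisons and numbering refer to the technical report [5].

Their proof begins with the global structure of the input. It shows that every such point set admits a *4-division* or a *9-division* (Lemmas 5.7–5.10 and Theorem 5.11), and applies this repeatedly to obtain two diagonals and a family of nested boxes. It then threads one path through these pieces and counts the cost of each transition. Closing the path costs one, two or three more segments, and the last case requires a repair (Theorem 5.12). Pieces with zero or one point are left to a separate case analysis.

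Several ingredients below are theirs: peeling points off the smallest enclosing rectangle, covering a box with four segments, covering a monotone set with a staircase, and using the innermost corner point to adjust parity. Our contribution is the way these are combined. We grow a path from the inside out, at both ends, and record only that its first and last links head north or east. This invariant needs no subdivision of the plane and no analysis of transitions. We also fix the parity before drawing anything. The tour then consists of this path, at most one staircase, and two connecting segments. The proof uses no outside results.

## 2 Preliminaries

All point sets in this paper are finite and have the *non-collinearity property* of [5]: no two points share an $x$-coordinate or a $y$-coordinate. North is the direction of increasing $y$, and east is the direction of increasing $x$.

**Definition 2.1 (Rectilinear Tour)** *A rectilinear tour of $P$ is a closed polygonal curve that contains $P$ and whose segments are alternately horizontal and vertical. It may cross itself and may turn anywhere in the plane.*

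A tour has as many bends as segments.

**Definition 2.2 (Non-Collinear Rectilinear Minimum Bends TSP)**
**Given:** *A set $P$ of $n\ge 1$ points in the plane with the non-collinearity property.*
**Find:** *A rectilinear tour of $P$ with the fewest segments. We write OPT for this number.*

Each segment contains at most one point of $P$, and the number of segments is even. Hence

$$\mathrm{OPT}\ \ge\ 2\lceil n/2\rceil. \tag{1}$$

## 3 A tour with at most OPT+2 bends

### 3.1 Corners and Boxes

**Definition 3.1 (Corner, Box)** *A point that is both topmost and rightmost in a set $S$ is an NE corner of $S$. NW, SE and SW corners are defined in the same way. If the topmost, rightmost, bottommost and leftmost points of $S$ are four different points, they form the box of $S$.*

Every nonempty set has a corner or a box. (A single point is a corner of all four types.) A box has one point in the interior of each side of the smallest axis-parallel rectangle enclosing $S$, and the rest of $S$ lies strictly inside that rectangle.

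To *peel* $P$, repeatedly remove a corner or the box of the remaining set until nothing is left. We call the removed pieces *layers*. A layer removed from $S$ is also a corner of the same type, or the box, of every subset of $S$ that contains it.

### 3.2 Rising Routes

**Definition 3.2 (Rising Route)** *A route for a set of $k\ge1$ points is a directed path of $k$ links, alternately horizontal and vertical, in which each point lies in the interior of its own link. The first link comes in from infinity and the last goes out to infinity, so for $k=1$ the route is a line. The route is rising if its first link and its last link each head north or east.*

The links in between may head in any direction.

**Lemma 3.3 (Extension Lemma)** *Let $L$ be an NE corner, an SW corner or the box of $S$. If $S\setminus L$ is empty or has a rising route, then $S$ has a rising route.*

**Proof.** First suppose that $S=L$. For a single point, take the line through it heading east. For a box, follow the top, right, bottom and left sides of its rectangle, heading east, south, west and north, and extend both ends to infinity.

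Otherwise, take a rising route for $S\setminus L$. Reflection in the line $y=x$ exchanges north with east and preserves the statement, so we may assume that the last link heads north. Let $s$ be the point on that link.

*NE corner.* The corner is above and to the right of $s$. Stop the last link at the height of the corner and turn east through it. This adds one link, and the route now ends heading east.

*Box.* Since $s$ is strictly inside the rectangle, the last link meets the top side after passing $s$. Turn there toward the topmost point, and follow the boundary of the rectangle for four links, extending the fourth to infinity. The new links head east, south, west, north, or else west, south, east, north. Each passes through one point of the box, and the route again ends heading north.

In both cases the heading of the first link is unchanged, so the new route is rising.

*SW corner.* Rotate the plane by $180^\circ$ and reverse the route. This takes rising routes to rising routes and SW corners to NE corners, so the first case applies. □

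### 3.3 The Algorithm

Figure 1 summarizes the construction.

**Function Two-Route-Tour($P$)**

```
if |P| is odd, add a point above and to the right of all of P
peel P into layers
if every layer is a box
    build a rising route for P, close it with two segments, and return it
let c = the last corner peeled
if the number of NE and SW corners other than c is even
    reflect the plane left to right
let D = {c} ∪ {NW and SE corners} and R = P − D
build a rising route for R
if both of its end links head north, reflect the plane in y = x
join the route to a staircase through D with two vertical segments
undo the reflections and return the tour
```

Figure 1: A tour with $2\lceil n/2\rceil+2$ segments

**Theorem 3.4 (Stein and Wagner)** *Let $P$ be a set of $n\ge1$ points in the plane, no two sharing an $x$- or a $y$-coordinate. In $O(n\log n)$ time one can find a rectilinear tour of $P$ with $n+2$ bends if $n$ is even and $n+3$ bends if $n$ is odd. This tour has at most $\mathrm{OPT}+2$ bends.*

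**Proof.** The last claim follows from the counts and (1). The odd case follows from the even case by adding a point, so let $n$ be even, and peel $P$.

Suppose that every layer is a box. Applying Lemma 3.3 to the layers from last to first gives a rising route for $P$. Since $n$ is even, its end links are perpendicular. Up to reflection in $y=x$, it comes in heading east and goes out heading north. Cut the last link above $P$, go west until to the left of $P$, and go south to the first link, cutting it there. This is a tour with $n+2$ segments.

Otherwise, let $c$ be the last corner peeled. Each box has four points, so the number of peeled corners other than $c$ is odd. Each of these has a unique type, since it was removed from a set of at least two points. After a left-right reflection if necessary, an odd number of them are NE or SW corners and an even number are NW or SE corners. Let $D$ consist of $c$ and these NW and SE corners, and let $R=P\setminus D$. Both $|D|$ and $|R|$ are odd.

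Of any two points of $D$, the one peeled first was an NW or SE corner of a set containing the other. So $D$ is *decreasing*: of any two of its points, one is above and to the left of the other.

The layers that make up $R$ are NE corners, SW corners and boxes. Applying Lemma 3.3 to them from last to first gives a rising route for $R$. Since $|R|$ is odd, its end links are parallel, so both head east or both head north. Reflection in $y=x$ keeps $D$ decreasing, so we may assume that both head east.

Now visit $D$ from right to left along a staircase: west through the first point, north through the second, west through the third, and so on. Since $|D|$ is odd, this is a route for $D$ whose end links both head west.

The first route runs from the far left to the far right, and the second from the far right to the far left. Cut both at a vertical line to the left of $P$ and at a vertical line to the right of $P$. On each line the two ends are distinct, since they are at the heights of different points of $P$. Joining them along these two lines gives a tour with $|R|+|D|+2=n+2$ segments.

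For the running time, sort $P$ by $x$ and by $y$ into two doubly linked lists with pointers between them. The four extreme points are at the ends of the lists, so each layer is found and removed in constant time. Each use of Lemma 3.3 adds at most four links at one end of a route. This also takes constant time, since the symmetries in its proof only determine which links to add. Everything after sorting therefore takes $O(n)$ time. □

For example, let
$$P=\{(1,8),(2,2),(3,6),(4,4),(5,3),(6,1),(7,5),(8,7)\}.$$
We peel the NW corner $(1,8)$, the NE corner $(8,7)$, the box $\{(3,6),(7,5),(6,1),(2,2)\}$, the SE corner $(5,3)$, and finally $c=(4,4)$. Then $D=\{(5,3),(4,4),(1,8)\}$, and no reflection is needed. The ten bends of the tour are
$$(0,6),\ (7,6),\ (7,1),\ (2,1),\ (2,7),\ (9,7),\ (9,3),\ (4,3),\ (4,8),\ (0,8).$$

The counts $n+2$ and $n+3$ cannot be lowered for any $n\ge2$. Take the points $(1,1),\ldots,(n,n)$ and any rectilinear tour of them. Its highest and lowest horizontal segments and its leftmost and rightmost vertical segments are four different segments. None of them contains any of the $n-2$ middle points, and each of those points needs a segment of its own. So the tour has at least $n+2$ segments, and by parity at least $n+3$ when $n$ is odd.
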